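# SINGULAR MULTIPLIERS IN FERROMAGNETIC SHIELDING: COUNTEREXAMPLES AND SHARP INTEGRABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pointwise Lagrange multiplier of the constraint $|\operatorname{curl}A|\le d$ in three-dimensional magnetostatics, for constant reluctivity and strictly positive $d$. For every $p>1$ we construct a $C^{1,1}$ obstacle and a smooth, compactly supported current whose unique integrable multiplier is not in $L^p$. The Yosida penalty terms then blow up in $L^p$. This is sharp: on $C^{2,1}$ domains, every positive $C^{1,1}$ obstacle and every solenoidal $L^2$ current admit a bound in some $L^p$ with $p>1$. A second construction gives, for $2\le q\le\infty$ and $p>2q/(q+1)$, a $C^\infty$ obstacle and an $L^q$ current with no multiplier in $L^p$. Both examples fit into any ball. They are built on an embedded weighted minimal surface that branches infinitely often.

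**Key words.** curl-constraints, ferromagnetic shielding, Lagrange multipliers, Yosida penalization, minimal laminations

**MSC codes.** 35J87, 35B65, 49Q05

## 1. Introduction.

A magnetic shield keeps the induction below a prescribed threshold. Caselli, Hensel, and Yousept [5] modelled this by a quasilinear variational inequality for the vector potential. This paper shows how far their multiplier regularity theory can be extended. The obstructions already occur for the reluctivity $\nu\equiv1$, which we assume throughout.

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain with connected boundary, let $d\in C(\overline\Omega)$ be strictly positive, and let $J\in L^2(\Omega)^3$ be solenoidal. Put
$$X_{N,0}=\{v\in H_0(\operatorname{curl}):\operatorname{div}v=0\},\qquad K=\{v\in X_{N,0}:|\operatorname{curl}v|\le d\}.$$
The problem is to find $A\in K$ such that $B=\operatorname{curl}A$ satisfies
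$$\int_\Omega B\cdot\operatorname{curl}(v-A)\ge\int_\Omega J\cdot(v-A)\qquad\forall v\in K.\tag{VI}$$
By a *multiplier* we mean a function $\lambda\in L^1(\Omega)$ with
$$\lambda\ge0,\qquad\lambda(d-|B|)=0,\qquad\operatorname{curl}\big((1+\lambda)B\big)=J\ \text{ in }\mathcal D'(\Omega).\tag{1.1}$$

In [5], the reaction $\lambda B$ is approximated by penalty terms $\gamma\theta_\gamma(\cdot,B_\gamma)$. Their projections onto $\operatorname{curl}X_{N,0}$ converge to a field $\operatorname{curl}m$. For $\nu\equiv1$, this field is bounded if $\Omega$ is of class $C^{2,1}$, $d$ is bounded, and $J\in H_0(\operatorname{curl})$ [5, Theorem 4.4]. An $L^2$ bound for the unprojected terms is not available there. Section 5.1 of [5] names this as a difficulty in deriving optimality conditions.

For scalar gradient constraints, such bounds are known in several cases. Brezis [4] obtained a bounded multiplier in elastoplastic torsion. De Pascale, Evans, and Pratelli [6] proved $L^p$ estimates for transport densities. Azevedo and Santos [2] obtained multipliers in every $L^p$, $p<\infty$, for bounded sources and smooth thresholds with $\Delta d^2\le0$. The counterexamples of Dweik [8] concern the differentiability of transport densities, not their integrability. For general first-order constraints, including the curl, Rodrigues and Santos [12, Theorem 5] give a multiplier in $(L^\infty)^*$ and note that further properties were known only for the gradient.

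Our first result is that no fixed exponent is possible for the curl. For each $p>1$ there are $d\in C^{1,1}$ and $J\in C_0^\infty$ for which the multiplier is unique and is not in $L^p$, and the penalty terms blow up in $L^p$ (Theorem 4.1). On a ball, $\operatorname{curl}m$ is bounded for the same data, so the projection in [5] cannot be removed.

The second result concerns $C^\infty$ obstacles. For $2\le q\le\infty$, an $L^q$ current can destroy $L^p$ integrability whenever $p>2q/(q+1)$ (Theorem 5.4). Thus the $L^2$ bound fails for every finite $q$, and bounded currents guarantee no exponent above $2$.

Finally, on $C^{2,1}$ domains with $d\in C^{1,1}$, the penalty terms are bounded in $L^p$ for some $p>1$ depending on the data (Theorem 6.1). Hence the first result cannot be strengthened to exclude all $p>1$ at once.

The mechanism is three-dimensional. A large reaction concentrates along surfaces that are orthogonal to $B$ and on which $|B|=d$. By Stokes' theorem, the area of such a surface is at most a constant times the length of its boundary. This rules out closed surfaces, but not surfaces that grow like a binary tree. We obtain one by gluing pairs of pants with contracting holonomy, an idea taken from Hirsch's foliation [11]. The link between closed forms and foliations by minimal surfaces is classical [13]; see [3] for calibrated laminations.

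Our obstacles are not constant, and we do not claim that our currents are optimal controls for the problem in [5]. We also leave open whether $2q/(q+1)$ is optimal, and what happens when both $d$ and $J$ are $C^\infty$.

### 1.1. Preliminaries.

Let $\varrho(s)$ equal $0$ for $s\le0$, $s^2/4$ for $0\le s\le2$, and $s-1$ for $s\ge2$. The regularization of [5] seeks $A_\gamma\in X_{N,0}$ such that $B_\gamma=\operatorname{curl}A_\gamma$ satisfies
$$\operatorname{curl}\big((1+\lambda_\gamma)B_\gamma\big)=J,\qquad\lambda_\gamma=\frac{\varrho(\gamma(|B_\gamma|-d))}{|B_\gamma|},\tag{1.2}$$
with $\lambda_\gamma=0$ where $B_\gamma=0$. In the notation of that paper, $\lambda_\gamma B_\gamma=\gamma\theta_\gamma(\cdot,B_\gamma)$. Both (VI) and (1.2) are uniquely solvable, and $B_\gamma\to B$ in $L^2$ as $\gamma\to\infty$ [5, Lemmas 2.2 and 2.3].

We identify vector fields with $1$-forms and write $\mathrm d$ for the exterior derivative. The letters $c,C$ denote positive constants that may change from line to line.

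## 2. Multipliers and penalization.

**LEMMA 2.1.** *Let $1<p<\infty$. If $\liminf_{\gamma\to\infty}\|\lambda_\gamma B_\gamma\|_{L^p}<\infty$, then* (VI) *has a multiplier in $L^p(\Omega)$.*

*Proof.* We have $\lambda_\gamma\le|\lambda_\gamma B_\gamma|/\min d$. Along a sequence, therefore, $\lambda_\gamma\rightharpoonup\lambda\ge0$ and $\lambda_\gamma B_\gamma\rightharpoonup Z$ in $L^p$, while $B_\gamma\to B$ a.e. Egorov's theorem gives $Z=\lambda B$ and $\lambda=0$ a.e. on $\{|B|<d\}$. Now pass to the limit in (1.2). ∎

**LEMMA 2.2.** *Let $\tilde A$ and $B=\operatorname{curl}\tilde A$ be Lipschitz and compactly supported in $\Omega$, with $|B|\le d$. Suppose that $\lambda\in L^1$ and $J\in L^2$ satisfy* (1.1). *Then $B$ is the induction of the solution of* (VI), *and $\lambda$ is the only multiplier.*

*Proof.* The solenoidal part $A$ of $\tilde A$ lies in $K$. For $v\in K$, mollifying $v-A$ near $\operatorname{supp}B$ allows us to use it as a test function in (1.1). Hence
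$$\int_\Omega B\cdot\operatorname{curl}(v-A)-\int_\Omega J\cdot(v-A)=\int_\Omega\lambda\,(d^2-B\cdot\operatorname{curl}v)\ge0.$$

Let $\sigma$ be the difference of two multipliers. Then $\operatorname{curl}(\sigma B)=0$, that is, $\operatorname{div}(\sigma b)=0$ for the three Lipschitz fields $b=B\times e_i$. By the commutator lemma [7, Lemma II.1], the mollifications $\sigma_\epsilon$ satisfy $\operatorname{div}(\sigma_\epsilon b)\to0$ in $L^1$. Multiplying by $\operatorname{sign}\sigma_\epsilon$ and passing to the limit gives $\operatorname{div}(|\sigma|b)=0$. Thus $\operatorname{curl}(|\sigma|B)=0$, and testing with mollifications of $\tilde A$ yields $\int|\sigma||B|^2=0$. Since $|B|=d>0$ wherever $\sigma\ne0$, we conclude that $\sigma=0$. ∎

## 3. A branching foliation.

### 3.1. The surface.

We use cylindrical coordinates $(r,\vartheta,x_3)$ and start from three surfaces:

- a smooth torus of revolution $T\subset\{x_3\le0\}$ whose convex profile meets $\{x_3=0\}$ exactly in $2\le r\le6$;
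- the disc $D=\{x_3=0,\ r\le5\}$;
- the graph $D^+$ over $D$ of a smooth radial function that is positive for $r<2$ and zero for $r\ge2$.

Put $R=\{x_3=0,\ 3\le r\le5\}$. Cut $T$ along the middle circle of $R$ and prolong both ends by one unit in the plane. This gives an immersed annulus that starts with a copy $R_{\rm in}$ of $R$, runs outwards and around $T$, and ends with a second copy $R_-$.

Join this annulus to $D^+$ by a thin tube. The tube leaves the centre of $D^+$ upwards, reaches $T$ from outside at a point with $r>6$, and otherwise avoids all three surfaces. The result is an immersed pair of pants $P$ with boundary collars $R_{\rm in}$, $R_-$, and $R_+\subset D^+$. Let $R_0$ be the copy of $R$ in $D$.

Let $S=P\sqcup D$, with immersion $\iota:S\to\mathbb R^3$. The outer normal of $T$ and the upward normals of the discs orient $S$, because the tube joins two positive sides. All multiple points of $\iota$ lie in the ring $R'=\{x_3=0,\ 2\le r\le5\}$. Near $R'$ there are four sheets, each a graph, which we label $\mathrm{in},-,0,+$ after their collars. The *cores* $P^c$ and $D^c$ are the compact parts of $P$ and $D$ bounded by the middle circles of the collars.

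We fix three smooth objects on $S$.

1. A positively transversal vector field $e$ along $\iota$ that equals $e_3$ near $R'$.

2. A function $\ell$ that, near $R'$, equals $(r-4)/10$ on the sheets $\mathrm{in},0$ and $1+(r-4)/10$ on the sheets $\pm$. We require $\ell<0$ inside $D^c$, $0<\ell<1$ inside $P^c$, and
$$\Delta\ell<0\quad\text{at every critical point of }\ell\text{ in }P.\tag{3.1}$$
To obtain it on $P$, take a Morse function whose only critical point is a saddle, and compose it with a diffeomorphism supported near the saddle that steepens the descending direction.

3. A $1$-form $\mathfrak a$ with $\mathrm d\mathfrak a>0$ that equals $r\,\mathrm d\vartheta$ on the four collars. On the complements of the collars in $P$ and $D$, Stokes' theorem prescribes the integrals $6\pi+6\pi-10\pi$ and $6\pi$ for $\mathrm d\mathfrak a$. Both are positive, so $\mathrm dr\wedge\mathrm d\vartheta$ extends to a positive $2$-form with these integrals. It has the required primitive, because a compactly supported $2$-form of integral zero on a connected oriented surface has a compactly supported primitive.

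The problem is invariant under translations and dilations. In sections 3–5 we may therefore assume that $\iota(S)\subset\Omega$.

### 3.2. The foliation.

Fix $\alpha\ge2$ and put
$$a=e^{-\alpha},\qquad h_\pm(\tau)=a\tau\pm3,\qquad h_0(\tau)=\tau,\qquad I=(-4,4),\qquad I_0=(-2,2).$$
The intervals $h_-(I)$, $I_0$, $h_+(I)$ are disjoint subintervals of $I$. Let $b$ be a smooth function on $S$ that, near $R'$, equals $0$ on the sheets $\mathrm{in},0$ and $\pm3/a$ on the sheets $\pm$. For small $\varepsilon>0$ define
$$X(y,\tau)=\iota(y)+\varepsilon e^{-\alpha\ell(y)}\big(\tau+b(y)\big)\,e(y).$$
Let $P'$ and $D'$ be the open $\frac12$-neighbourhoods of the cores in $S$, and set
$$\mathcal U=(P'\times I)\sqcup(D'\times I_0),\qquad U=X(\mathcal U).$$

For small $\varepsilon$, the map $X$ is a local diffeomorphism, and its only identifications on $\mathcal U$ are
$$(y,\tau)\sim(y,h_i(\tau)),\qquad i\in\{-,0,+\},\tag{3.2}$$
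where $y$ is read in $R_i$ on the left and in $R_{\rm in}$ on the right. Indeed, by compactness, coincidences can occur only between different sheets near $R'$. There the sheets $-,0,+$ are ordered by height, and sheet $i$ is shifted vertically by $\varepsilon e^{-\alpha(r-4)/10}h_i(\tau)$. So their thickenings are disjoint. The sheet $\mathrm{in}$ is shifted by $\varepsilon e^{-\alpha(r-4)/10}\tau$, which gives (3.2).

The forms $\omega=e^{-\alpha\ell}\mathrm d\tau$ and $\mathrm d\ell$ respect (3.2). They are therefore smooth forms on the open set $U$.

For a finite word $w$ in the letters $\pm$, possibly empty, let $h_w$ be the corresponding composition. The intervals $h_w([-1,1])$ are disjoint. The closure $\mathcal K\subset I$ of their union satisfies $\mathcal K=h_-(\mathcal K)\cup[-1,1]\cup h_+(\mathcal K)$. By (3.2), it follows that
$$\Sigma:=X(P^c\times\mathcal K)\cup X(D^c\times[-1,1])=X(\mathcal U\cap\{\tau\in\mathcal K\}).$$
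This is a compact subset of $U$.

If $f$ has compact support in $(-1,1)$, define $\tilde f(h_w(t))=a^{|w|}f(t)$ for $|t|\le1$, and $\tilde f=0$ elsewhere. Then $\tilde f\circ h_\pm=a\tilde f$ on $I$, so $e^{-\alpha\ell}\tilde f(\tau)$ is a well-defined function on $U$. The operation $f\mapsto\tilde f$ preserves Lipschitz constants.

**LEMMA 3.1.** *Let $F$ have compact support in $(-1,1)$, with $F$ and $FF'$ Lipschitz. For small $\varepsilon$ there is a locally Lipschitz field $A_F$ on $U$, smooth on $U\setminus\Sigma$, such that*

(i) *$B_F=\operatorname{curl}A_F$ is locally Lipschitz and is a positive multiple of $\nabla\tau-\alpha\tilde F(\tau)\nabla\ell$;*

(ii) *$|B_F|\in C^{1,1}_{\rm loc}(U)$.*

*For $F=0$, the field $A_0$ is smooth on $U$. As $\varepsilon\to0$, the functions $|B_0|\circ X(\cdot,\tau)$ converge in $C^\infty$, uniformly in $\tau$, to the density of $\mathrm d\mathfrak a$ with respect to area.*

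*Proof.* We work on a slab $\{|e^{-\alpha\ell}(\tau+b)|\le C_0\}\subset S\times\mathbb R$ that contains $S\times[-8/a,8/a]$, with the metric pulled back by $X$. Over the collars, (3.2) extends to isometries of the slab.

Choose a partition of unity $\chi_{\rm in},\chi_\pm$ on $P$, each function equal to $1$ on its own collar. Put $\hat F=\tilde F(\tau)$ over $D$, and
$$\hat F(y,\tau)=\chi_{\rm in}(y)\tilde F(\tau)+\sum_\pm\chi_\pm(y)\,a^{-1}\tilde F(h_\pm(\tau))$$
over $P$. Then $\hat F=\tilde F$ on $\mathcal U$, and $\hat F=0$ for $|\tau|\ge7/a$. The extended identifications preserve the direction of $\nabla\tau-\alpha\hat F\nabla\ell$.

Let $Y$ be the multiple of this field with $Y\cdot\nabla\tau=1$. The size of $\nabla\tau$ is of order $1/\varepsilon$, while functions of $y$ have bounded gradients. Hence
$$Y=\partial_\tau+Z(y,\tau,\hat F),$$
where $Z$ is tangent to $S$, is smooth in its arguments, and is $O(\varepsilon)$ with all derivatives.

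Follow $-Y$ from $(y,\tau)\in\mathcal U$ to the bottom of the slab, and let $\pi(y,\tau)\in S$ be the base point reached. The base point moves by $O(\varepsilon)$. So the trajectories of identified points stay over the collars and correspond to each other. Thus $A_F=\pi^*\mathfrak a$ is well defined on $U$.

The right-hand side of $\mathrm dy/\mathrm d\tau=Z$ and all its $y$-derivatives are Lipschitz, and it is smooth near the bottom. Therefore $\pi$ and all its $y$-derivatives are $C^{1,1}$, and $\pi$ is smooth where $\tau\notin\mathcal K$. Moreover, $\pi(\cdot,\tau)\to\mathrm{id}$ in $C^\infty$ as $\varepsilon\to0$.

The form $\mathrm dA_F=\pi^*\mathrm d\mathfrak a$ annihilates $Y$. Hence
$$B_F=\frac{\pi^*\mathrm d\mathfrak a(\partial_{y_1},\partial_{y_2})}{\mathrm{vol}(\partial_{y_1},\partial_{y_2},\partial_\tau)}\,Y,$$
with a positive $C^{1,1}$ factor. This proves (i) and the assertions for $F=0$.

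Finally, $Y=\nabla\tau/|\nabla\tau|^2+\tilde F\,Y_1(x,\tilde F)$, where $Y_1$ is smooth and orthogonal to $\nabla\tau$. Thus $|Y|^2=|\nabla\tau|^{-2}+\tilde F^2|Y_1|^2$. This is $C^{1,1}$ because $\tilde F$ and $\tilde F\tilde F'$ are Lipschitz, which gives (ii). ∎

Once $\varepsilon$ is fixed, we choose $\chi_1,\chi_2,\chi_3\in C_0^\infty(U;[0,1])$ with $\chi_1=1$ near $\Sigma$ and $\chi_{i+1}=1$ near $\operatorname{supp}\chi_i$.

## 4. Smooth currents.

**THEOREM 4.1.** *Let $1<p<\infty$. There are a strictly positive $d\in C^{1,1}(\overline\Omega)$ and a solenoidal $J\in C_0^\infty(\Omega)^3$ with the following properties.*

(i) *The induction $B$ is Lipschitz, and* (VI) *has exactly one multiplier $\lambda$.*

(ii) *For $s\ge1$, we have $\lambda\in L^s(\Omega)$ if and only if $s<p$.*

(iii) *$\|\gamma\theta_\gamma(\cdot,B_\gamma)\|_{L^p}\to\infty$ as $\gamma\to\infty$.*

*Proof. Step 1 (the profile).* Take $\alpha=2$ and $f(t)=c\,t_+^{1-1/p}\chi(t)$. Here $\chi\in C_0^\infty(-1,1)$ equals $1$ near $0$, and $c>0$ is so small that $f'\ge-\frac12$. Set $F=f/(1+f')$. For small $t>0$,
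$$F(t)=\frac{t}{1-1/p+t^{1/p}/c},\qquad F'(t)=O(1),\qquad F''(t)=O(t^{1/p-1}).$$
So $F$ and $FF'$ are Lipschitz, and Lemma 3.1 applies. Since $2a<1$, we have $\tilde f\in W^{1,1}(\mathbb R)$ and
$$\int|\tilde f'|^s=\sum_{k\ge0}(2a)^k\int|f'|^s<\infty\quad\Longleftrightarrow\quad s<p.\tag{4.1}$$

*Step 2 (the magnetic field).* On $U$ define
$$H=\omega+\mathrm d\big(e^{-\alpha\ell}\tilde f(\tau)\big)=(1+\tilde f')\,e^{-\alpha\ell}\big(\mathrm d\tau-\alpha\tilde F\,\mathrm d\ell\big).$$
The first expression shows that $\operatorname{curl}H=\operatorname{curl}\omega$ is smooth, and that $H=\omega$ off $\Sigma$. The second shows that $H=(1+\tilde f')\rho B_F$ with a continuous function $\rho>0$.

*Step 3 (the data).* Choose $\Lambda$ with $\Lambda\rho\ge2$ on $\operatorname{supp}\chi_1$, and set
$$B=\operatorname{curl}(\chi_3A_F),\qquad d=\chi_2|B|+(1-\chi_2)(1+\|B\|_\infty),\qquad\lambda=\chi_1\big(\Lambda(1+\tilde f')\rho-1\big).$$
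By Lemma 3.1, $B$ is Lipschitz and $d$ is positive and $C^{1,1}$. Also $|B|\le d$, $\lambda\ge0$, and $\lambda(d-|B|)=0$. The field
$$(1+\lambda)B=\Lambda\chi_1H+(1-\chi_1)B$$
is smooth off $\Sigma$ and equals $\Lambda H$ near $\Sigma$. Its curl $J$ therefore belongs to $C_0^\infty(\Omega)^3$. Now (i) follows from Lemma 2.2, (ii) from (4.1), and (iii) from Lemma 2.1. ∎

*Remark 4.2.* Since $|\gamma\theta_\gamma(\cdot,B_\gamma)|\le\gamma(|B_\gamma|-d)_+$, the constraint violation in this example is not $O(1/\gamma)$ in $L^p$, along any sequence $\gamma\to\infty$.

## 5. Smooth obstacles.

In section 4 the obstacle was adapted to the field. We now fix a smooth obstacle first and place the reaction on thin layers of minimal surfaces.

### 5.1. A stable leaf.

Take $F=0$ in Lemma 3.1 and put $d_0=|B_0|$. Form a surface $L$ from $D^c$ and one copy $P_w$ of $P^c$ for each word $w$. Attach the circle $\mathrm{in}$ of $P_\emptyset$ to $\partial D^c$. Attach the circle $\mathrm{in}$ of $P_{\pm w}$ to the circle $\pm$ of $P_w$, where $h_{\pm w}=h_\pm\circ h_w$.

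By (3.2), the maps $X(y,t)$ on $D^c$ and $X(y,h_w(t))$ on $P_w$ combine to a diffeomorphism of $L\times(-1,1)$ onto an open subset of $\mathbb R^3$ contained in $\Sigma$. We identify $L$ with $\{t=0\}$ and continue $\ell$ to $P_w$ as $\ell+|w|$. The compact surface $L_n=\{\ell\le n\}$ has area at most $C2^n$. Each of its points lies within distance $Cn$ of $\partial L_n=\{\ell=n\}$.

We call a function *uniformly smooth* if each of its derivatives is bounded, independently of $w$ and $n$, in the charts inherited from a finite atlas of $S$.

Let $N$ be the unit normal of $L$. Since $\Sigma$ is compact, $(y,z)\mapsto y+zN(y)$ is a uniformly smooth immersion of some $L\times(-z_0,z_0)$ into $U$, with Jacobian $j\ge\frac12$. In each chart it moves the base point by $O(|z|)$ and changes $\tau$ by $z$ times a uniformly smooth, uniformly positive factor. As $\tau-h_w(0)=a^{|w|}t$, the inverse function theorem shows that $(y,z)$ are coordinates on some set $\{|t|<t_0\}$, and that
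$$t=z\,e^{\alpha\ell(y)+k_1(y,z)}\quad\text{with }k_1\text{ uniformly smooth}.\tag{5.1}$$
From now on we use these coordinates, and extend functions on $L$ independently of $z$.

For $0\le\eta\in C_0^\infty(L)$, put $\hat d=d_0+\eta z^2$ on $L\times(-z_0,z_0)$. Let $\mathcal M(u)$ be the Euler–Lagrange operator of the $\hat d$-weighted area of the graph $z=u(y)$. The graphs of a foliation satisfy $\mathcal M=0$ exactly when $\hat d$ times their unit normal is solenoidal.

For $\eta=0$, the level sets of $t$ form such a foliation. Hence, for every $\eta$, we have $\partial_z(\hat dj)=0$ on $L$ and $\mathcal M(0)=0$. The linearization of $\mathcal M$ at $0$ is
$$\mathcal Ju=-\operatorname{div}_L(d_0\nabla u)+Vu,\qquad V=\partial_z^2(\hat dj)\big|_{z=0}=V_0+2\eta,$$
where $V_0$ is the value for $\eta=0$. Differentiating along the level sets of $t$ shows that $\psi=1/|\nabla t|$ satisfies
$$\operatorname{div}_L(d_0\nabla\psi)=V_0\psi\quad\text{on }L.\tag{5.2}$$

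**LEMMA 5.1.** *There is $M>0$ such that, for every sufficiently large $\alpha$, one can choose $\varepsilon$ and $\eta$ with*
$$\inf_LV>0,\qquad\mathcal Je^{\beta\ell}\ge0,\qquad\text{where }\beta=\alpha-M.$$

*Proof.* We have $\psi=\varepsilon e^{-\alpha\ell}k$ with $k=1/(\varepsilon|\omega|)$. As $\varepsilon\to0$, the metric of $L$ and the functions $d_0$ and $k$ converge in $C^\infty$, uniformly over all copies $P_w$. The limits are the metric of $S$, the density of $\mathrm d\mathfrak a$, and the normal component of $e$. None of them depends on $\alpha$.

So there is $C_1$, independent of $\alpha$, such that for small $\varepsilon$ and all $\beta'\ge0$,
$$\frac{V_0}{d_0}\ge\alpha^2|\nabla\ell|^2-\alpha\Delta\ell-C_1\alpha|\nabla\ell|-C_1,\qquad\frac{\operatorname{div}_L(d_0\nabla e^{\beta'\ell})}{d_0e^{\beta'\ell}}\le\beta'^2|\nabla\ell|^2+\beta'\Delta\ell+C_1\beta'|\nabla\ell|.$$
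The first inequality uses (5.2). By (3.1), there are $M,c_1>0$, independent of $\alpha$, such that
$$M|\nabla\ell|^2-\Delta\ell-C_1|\nabla\ell|\ge c_1$$
on every $P_w$ when $\varepsilon$ is small. For $0\le\beta'\le\alpha-M$, it follows that on every $P_w$
$$\frac{\mathcal Je^{\beta'\ell}}{d_0e^{\beta'\ell}}\ge(\alpha+\beta')\big((\alpha-\beta')|\nabla\ell|^2-\Delta\ell-C_1|\nabla\ell|\big)-C_1\ge\alpha c_1-C_1.$$
This is at least $1$ for large $\alpha$. On $D^c$ the same lower bound holds once $\eta$ is large there. Take $\beta'=0$ and $\beta'=\beta$. ∎

Fix such $\alpha,\varepsilon,\eta$. Constants may now depend on them, but not on $n$.

**LEMMA 5.2.** *Let $n\ge1$, let $\mathcal J\varphi=0$ in $L_n$ with $\varphi=1$ on $\partial L_n$, and put $g=-\log\varphi$. Then $\nabla g$ is uniformly smooth, and there is $r_0>0$ with*
$$\beta(n-\ell)\le g\le Cn,\qquad\nabla g\cdot\nabla\ell\le-c\ \text{ and }\ \varphi\ge c\ \text{ on }\{n-2r_0\le\ell\le n\}.\tag{5.3}$$
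*For $0\le s\le c/n$ there are solutions $u_s=\varphi v_s$ of $\mathcal M(u_s)=0$ in $L_n$ such that, in the norm of $C^{2,1/2}(L_n)$,*
$$\|v_s-s\|\le Cns^2,\qquad\|\partial_sv_s-1\|\le Cns,\qquad\|\partial_s^2v_s\|\le Cn.\tag{5.4}$$

*Proof.* We use the maximum principle, Harnack's inequality, and the local Schauder estimates [9]. Hölder norms are suprema of local norms.

Lemma 5.1 gives $0<\varphi\le e^{\beta(\ell-n)}\le1$. The boundary estimates give bounded derivatives and $\varphi\ge\frac12$ on a boundary strip of fixed width. Away from that strip, Harnack's inequality and the interior estimates bound each derivative of $\varphi$ by $C\varphi$. So $\nabla g$ is uniformly smooth, and $g\le Cn$. Since $g\ge\beta(n-\ell)$ with equality on $\partial L_n$, we have $\nabla g\cdot\nabla\ell\le-\beta|\nabla\ell|^2$ there. This proves (5.3).

Set $\mathcal N(v)=\varphi^{-1}\mathcal M(\varphi v)$. As $\mathcal M$ is quasilinear and $\mathcal M(0)=0$, it has the local form
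$$\mathcal M(u)=\sum_{|i|\le2}c_i(y,u,\nabla u)\,\partial^iu$$
with uniformly smooth coefficients. We also know that $\varphi\le1$ and $|\partial^i\varphi|\le C_i\varphi$. Hence $\mathcal N$ is a smooth map from a fixed ball of $C^{2,1/2}$ to $C^{0,1/2}$, with first and second derivatives bounded independently of $n$.

Its linearization is $\mathcal Lv=-\varphi^{-2}\operatorname{div}_L(d_0\varphi^2\nabla v)$, and
$$\mathcal L1=0,\qquad\mathcal Lg=V+d_0|\nabla g|^2\ge c.$$
Using $g$ as a barrier and then the Schauder estimates, we find that the Dirichlet inverse $\mathcal L^{-1}:C^{0,1/2}\to C^{2,1/2}$ has norm at most $Cn$.

For $s\le c/n$, the map $v\mapsto s-\mathcal L^{-1}(\mathcal N(v)-\mathcal Lv)$ is therefore a contraction of $\{\|v-s\|\le s\}$. Its fixed point $v_s$ solves $\mathcal N(v_s)=0$ and satisfies the first bound in (5.4). Differentiating the fixed point equation in $s$ gives the other two. ∎

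### 5.2. Joining feasible fields.

The field $B_*=d_0(y,0)\,j^{-1}N$ is solenoidal and agrees with $B_0$ on $L$. Since $\hat dj=d_0(y,0)+\frac12Vz^2+O(z^3)$, there is $t_1\in(0,t_0/2)$ such that on $G=\{0<t<t_1\}$
$$|B_*|\le\hat d-cz^2,\qquad B_*=\hat dN+O(z^2).\tag{5.5}$$
This quadratic slack lets us pass from one feasible field to another.

**LEMMA 5.3.** *Let $O\subset G$ have the form $\{y\in L',\ 0<z<Z(y)\}$. Let $B'$ be solenoidal on $O$, with $|B'|\le\hat d$ and $B'=B_*$ at $z=0$. Suppose that $B'$ is parallel to $\nabla\sigma$, where*
$$|\nabla B'|+z|\nabla\sigma|+z^2|\nabla^2\sigma|\le C_0.$$
*Then there is a field $W$ with $\operatorname{curl}W=B_*-B'$ and*
$$|W|\le Cz^2,\qquad|\nabla W|\le Cz,\qquad W=\int_0^z(B_*-B')\times N\,\mathrm dz'+O(z^3).\tag{5.6}$$
*Moreover, there is $\epsilon_0>0$ such that, for every smooth $\kappa:\mathbb R\to[0,1]$ with $\kappa'^2\le\epsilon_0\kappa$ and $|\kappa''|\le1$, the field $B''=B'+\operatorname{curl}(\kappa(\sigma)W)$ satisfies*
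$$|B''|\le\hat d,\qquad|B''-B_*|\le Cz,\qquad|\nabla B''|\le C.$$
*The constants depend on $O,B',\sigma$ only through $C_0$.*

*Proof.* Let $\Theta$ be the flux $2$-form of $B_*-B'$. It is closed and Lipschitz, and it vanishes at $z=0$. The homotopy formula shows that $W=\int_0^z\Theta(\partial_z,\cdot)\,\mathrm dz'$ is a primitive, and (5.6) follows.

Write $B''=\bar B+E$, with $\bar B=(1-\kappa)B'+\kappa B_*$ and $E=\kappa'\nabla\sigma\times W$. The last two bounds follow from this formula and (5.6). For the first, note that $|E|\le C|\kappa'|z$ and $E\perp B'$. Thus $\bar B\cdot E=\kappa(B_*-B')\cdot E$, and (5.5) gives
$$|B''|^2\le\hat d^{\,2}-c\kappa z^2+C\big(\kappa|\kappa'|+\kappa'^2\big)z^2\le\hat d^{\,2}$$
if $\epsilon_0$ is small. ∎

The square of a sufficiently dilated cut-off function is an admissible $\kappa$.

**THEOREM 5.4.** *Let $2\le q\le\infty$ and $2q/(q+1)<p<\infty$, where the quotient means $2$ for $q=\infty$. There are a strictly positive $d\in C^\infty(\overline\Omega)$ and a compactly supported solenoidal $J\in L^q(\Omega)^3$ for which $B$ is Lipschitz and* (VI) *has exactly one multiplier $\lambda$, while*
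$$\lambda\notin L^p(\Omega),\qquad\|\gamma\theta_\gamma(\cdot,B_\gamma)\|_{L^p}\to\infty\quad\text{as }\gamma\to\infty.$$

*Proof.* Since $p/q+p>2$, we can take $\alpha$ in Lemma 5.1 so large that
$$\Gamma:=\frac pq(\alpha-\log2)-\alpha+(\alpha-M)(p-1)>0.\tag{5.7}$$
Let $\chi\in C_0^\infty((-t_0,t_0);[0,1])$ equal $1$ on $[-t_0/2,t_0/2]$, and put $d_1=d_0+\eta z^2\chi(t)$. This function is smooth on $U$, because $\eta$ has compact support. It equals $\hat d$ on $G$.

*Step 1 (creating slack).* By (5.1), Lemma 5.3 applies on $G$ with $B'=B_0$ and $\sigma=\log t$. Call the resulting potential $W_0$. Choose an admissible $\kappa_0$ such that $\kappa_0(\log t)=0$ for $t\ge t_1/2$ and $\kappa_0(\log t)=1$ for $t\le t_2$, with some $t_2>0$. Then $B_0+\operatorname{curl}(\kappa_0W_0)$ has modulus at most $d_1$, and it equals $B_*$ on $\{0<t<t_2\}$.

*Step 2 (inserting a layer).* Let $n$ be large and $\delta_n=c_0e^{-\alpha n}$. By (5.4), the graphs of $u_s$ with $0<s<\delta_n$ foliate a set $O_n$ over $L_n$, on which $z\le2\delta_n$. By (5.1), $O_n\subset\{0<t<t_2\}$ if $c_0$ is small.

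Regard $s$ as a function on $O_n$. Implicit differentiation of $z=\varphi v_s$ gives
$$s\simeq z/\varphi,\qquad|\nabla s|\simeq1/\varphi,\qquad|\nabla^2s|\le Cn/\varphi^2\le Cs/z^2,\tag{5.8}$$
where $\simeq$ denotes two-sided bounds.

The field $B_n'=\hat d\,\nabla s/|\nabla s|$ is solenoidal. It is a uniformly smooth function of $(y,z,\nabla u_s)$. Its gradient is bounded, because $\nabla^2u_s$ and $\nabla\partial_su_s/\partial_su_s$ are bounded. So Lemma 5.3 applies with $\sigma=\log(s/\delta_n)$, uniformly in $n$, and yields a potential $W_n$.

By (5.4), $\nabla u_s=-z\nabla g+O(n\delta_nz)$. Hence $B_*-B_n'=-\hat dz\nabla g+O(n\delta_nz)$, and (5.6) gives
$$W_n=-\tfrac12\hat dz^2\,\nabla g\times N+O(n\delta_nz^2).\tag{5.9}$$

Fix an admissible $\kappa$ that equals $1$ outside some interval $(-\sigma_0,-1)$ and vanishes on an interval $I_*$ of length one. Let $B_n''$ be the corresponding field from Lemma 5.3. Let $\zeta=\zeta(\ell-n)$ be smooth and nondecreasing, with $\zeta=0$ for $\ell\le n-r_0$ and $\zeta=1$ for $\ell\ge n-r_0/2$. Put
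$$\hat W_n=-(1-\zeta)(1-\kappa(\sigma))W_n.$$
This field has compact support in the interior of $O_n$, and
$$B_*+\operatorname{curl}\hat W_n=\bar B+E,\qquad\bar B=\zeta B_*+(1-\zeta)B_n'',\qquad E=(1-\kappa)\zeta'\,\nabla\ell\times W_n.$$
Here $|\bar B|\le\hat d$ and $\bar B=\hat dN+O(z)$. Where $\zeta'\ne0$, (5.9) and (5.3) give, for large $n$,
$$N\cdot(\nabla\ell\times W_n)=\tfrac12\hat dz^2\,\nabla\ell\cdot\nabla g+O(n\delta_nz^2)\le-cz^2.$$
Therefore
$$|\bar B+E|^2\le\hat d^{\,2}+(1-\kappa)\zeta'\,(-cz^2+Cz^3)\le\hat d^{\,2}.$$
So the modified field is feasible. It equals $B_n'$ where $\sigma\in I_*$ and $\ell\le n-r_0$.

*Step 3 (the induction and the obstacle).* On $\operatorname{supp}\hat W_n$ we have $e^{-Cn}\le z\le2\delta_n$. We restrict $n$ to an infinite set of large integers, so sparse that these ranges are disjoint. Put
$$\hat W=\kappa_0W_0+\sum_n\hat W_n\quad\text{on }G.$$

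Both $\hat W$ and $\operatorname{curl}\hat W$ have bounded gradients, are $O(z)$, and vanish for $t\ge t_1/2$. Since $z\le Cte^{-\alpha\ell}$, they tend to zero along every sequence that leaves all compact subsets of $G$. Their extensions by zero are therefore Lipschitz on $\mathbb R^3$, and the second extension is the curl of the first. Set
$$B=\operatorname{curl}(\chi_3A_0+\hat W),\qquad d=\chi_2d_1+(1-\chi_2)(1+\|B\|_\infty).$$
Then $B$ is Lipschitz, $d$ is smooth and positive, and $|B|\le d$.

*Step 4 (the multiplier).* Fix $0\le\xi\in C_0^\infty(I_*)$ with $\xi\not\equiv0$. Fix a smooth function $\zeta_1=\zeta_1(\ell-n)\in[0,1]$ that equals $1$ for $\ell\le n-2r_0$ and $0$ for $\ell\ge n-r_0$. On $O_n$ define
$$\lambda_n=\Lambda_n\,\xi(\sigma)\,\zeta_1\,\frac{|\nabla s|}{d},\qquad\Lambda_n=n^{-1}(2^n\delta_n)^{-1/q}.$$
The supports of the $\lambda_n$ are disjoint, and on them $B=B_n'$ has modulus $d$. Since $\xi(\sigma)\nabla s$ is a gradient,
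$$\operatorname{curl}(\lambda_nB)=\Lambda_n\,\xi(\sigma)\,\zeta_1'\,\nabla\ell\times\nabla s.$$

By (5.3) and (5.8), this field is bounded by $C\Lambda_n$. Its support has volume at most $C2^n\delta_n$. Hence
$$\|\operatorname{curl}(\lambda_nB)\|_{L^q}\le C/n,\qquad\|\lambda_n\|_{L^1}\le C\Lambda_n2^n\delta_n\le C(2a)^{n/2}.$$
So $\lambda=\sum_n\lambda_n$ is integrable. Since the supports are disjoint and $q\ge2$, the current $J=\operatorname{curl}((1+\lambda)B)$ lies in $L^q$. By Lemma 2.2, $B$ is the induction for these data and $\lambda$ is the only multiplier.

Over $D^c$ we have $\varphi\le e^{-\beta n}$. There $\lambda_n\ge c\Lambda_n/\varphi$ on a layer of thickness at least $c\delta_n\varphi$. By (5.7),
$$\int_\Omega\lambda_n^p\ge c\Lambda_n^p\,\delta_n\,e^{\beta(p-1)n}\ge c\,n^{-p}e^{\Gamma n}\to\infty.$$
Thus $\lambda\notin L^p$, and Lemma 2.1 gives the last assertion. ∎

## 6. Sharpness.

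The next proof uses a weighted gradient estimate of the kind found in [2, 6]. The estimate is closed with the help of the vector potential.

**THEOREM 6.1.** *Let $\Omega$ be of class $C^{2,1}$, let $d\in C^{1,1}(\overline\Omega)$ be strictly positive, and let $J\in L^2(\Omega)^3$ be solenoidal. There is $p>1$, depending on $\Omega$, $d$, and $\|J\|_{L^2}$, such that*
$$\sup_{\gamma>0}\|\gamma\theta_\gamma(\cdot,B_\gamma)\|_{L^p}<\infty.$$
*In particular,* (VI) *has a multiplier in $L^p(\Omega)$.*

*Proof.* Put $b=B_\gamma/d$, $r=|b|$, and $\mu=1+\lambda_\gamma$. Then $\mu=\hat\mu(x,r)$, where
$$\hat\mu(x,r)=1+\frac{\varrho(\gamma d(x)(r-1))}{d(x)\,r}.$$
This function is nondecreasing in $r$ and equals $1$ for $r\le1$. Since $s\varrho'(s)\le2\varrho(s)$, it satisfies $|\nabla_x\hat\mu|\le C\hat\mu$. Here and below, $C$ is independent of $\gamma$ and of $p\in[1,2]$. For fixed $\gamma$, both $\hat\mu$ and $r\partial_r\hat\mu$ are bounded.

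*Step 1 (regularity).* By (1.2), the Helmholtz decomposition, and [1, Theorem 2.9], we have $\mu B_\gamma=F+\nabla u$ with $F\in H^1$. Inverting the constitutive law gives $B_\gamma=\mathcal A(x,F+\nabla u)$, where $\mathcal A$ is Lipschitz and is strongly monotone in its second argument.

As $B_\gamma$ is solenoidal with zero normal trace, $u$ solves a uniformly elliptic conormal problem. The usual difference quotient argument gives $u\in H^2$. Hence $b$ and $Q=\mu^pb$ are tangential $H^1$ fields. Set
$$\mathcal I=\int_\Omega\mu^pr^2,\qquad\mathcal E=\int_\Omega\mu^p|\nabla b|^2.$$

*Step 2 (the gradient estimate).* We have $\operatorname{div}b=-b\cdot\nabla\log d$ and
$$\operatorname{curl}Q=p\mu^{p-1}\operatorname{curl}(\mu b)-(p-1)\mu^p\operatorname{curl}b,\qquad|\operatorname{curl}(\mu b)|\le C(|J|+\mu r).\tag{6.1}$$
For tangential $H^1$ fields, polarizing [10, Theorem 3.1.1.1] gives
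$$\int_\Omega\nabla b:\nabla Q\le\int_\Omega(\operatorname{curl}b\cdot\operatorname{curl}Q+\operatorname{div}b\,\operatorname{div}Q)+C\int_{\partial\Omega}|b||Q|.$$
The monotonicity of $\hat\mu$, (6.1), and $d\in C^{1,1}$ give, respectively,
$$\nabla b:\nabla Q\ge\mu^p|\nabla b|^2-C\mu^pr|\nabla b|,$$
$$\operatorname{curl}b\cdot\operatorname{curl}Q\le C(\mu^{p/2}|J|+\mu^pr)|\nabla b|,$$
$$\int_\Omega\operatorname{div}b\,\operatorname{div}Q=-\int_\Omega Q\cdot\nabla\operatorname{div}b\le C\int_\Omega\mu^p(r|\nabla b|+r^2).$$
By Young's inequality,
$$\mathcal E\le C\Big(1+\mathcal I+\int_{\partial\Omega}\mu^pr^2\Big).\tag{6.2}$$

To estimate the boundary term, let $\Psi=\mu^pr^2-\int_0^rs\,\hat\mu(x,s)^p\,\mathrm ds$. Then $\frac12\mu^pr^2\le\Psi\le\mu^pr^2$ and
$$\nabla\Psi=b\times\operatorname{curl}Q+(b\cdot\nabla)Q+O(\mu^pr^2).$$
Apply the divergence theorem to $\Psi\mathbf n$, where $\mathbf n$ is a Lipschitz extension of the outer normal. Since $b$ is tangential, the term containing $(b\cdot\nabla)Q$ can be integrated by parts and is at most $C\mathcal I$. With (6.1) we obtain
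$$\int_{\partial\Omega}\mu^pr^2\le C\Big(\mathcal I+\int_\Omega r|\operatorname{curl}Q|\Big)\le C\big(1+\mathcal I+\sqrt{\mathcal I\mathcal E}\big).$$
Together with (6.2), this gives
$$\mathcal E\le C(1+\mathcal I).\tag{6.3}$$

*Step 3 (closing the estimate).* For $p=1$, testing (1.2) with $A_\gamma$ gives $\mathcal I\le C$. By (6.3), $B_\gamma$ is then bounded in $H^1$. On a $C^{2,1}$ domain, $\|v\|_{H^2}\le C\|\operatorname{curl}v\|_{H^1}$ for $v\in X_{N,0}$ [1, Corollary 2.15]. Hence $\|A_\gamma\|_\infty\le C$.

For $p\in[1,2]$, integration by parts gives
$$\int_\Omega\mu^p|B_\gamma|^2=\int_\Omega A_\gamma\cdot\operatorname{curl}(\mu^pB_\gamma)=\int_\Omega A_\gamma\cdot\big(p\mu^{p-1}J-(p-1)\mu^p\operatorname{curl}B_\gamma\big).$$
Since $\mu=1$ where $r\le1$, we have $\int_\Omega\mu^p\le|\Omega|+\mathcal I$. The Cauchy–Schwarz inequality and (6.3) now yield
$$\mathcal I\le C(1+\mathcal I)^{1/2}+C(p-1)(1+\mathcal I).$$
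For $p$ close to $1$, this bounds $\mathcal I$ independently of $\gamma$. Finally, $\lambda_\gamma$ vanishes where $r\le1$, so $|\lambda_\gamma B_\gamma|^p\le C\mu^pr^2$. The existence of a multiplier follows from Lemma 2.1. ∎
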